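# The Communication Cost of the Best of Three Worlds in Cooperative Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $V$ cooperating agents who play a $K$-armed bandit for $T$ rounds without knowing whether their rewards are stochastic, corrupted, or chosen by an adaptive adversary. Liu, Li and Li (2021) asked for one algorithm that handles all three worlds. We give such an algorithm and determine how often the agents must communicate. We first show that logarithmic communication is impossible: with fewer than about $\sqrt T$ communication rounds, the adversarial regret is of the same order as that of isolated agents. We then propose an algorithm whose regret is near that of a centralized learner in all three worlds. For fixed arms and gaps, it communicates in $\mathrm{polylog}(T)$ rounds on stochastic rewards and in $\widetilde O(\sqrt C)$ further rounds under corruption $C$. In the worst case it uses $\widetilde O(\sqrt{VT})$ rounds. The two results match. For $V\le K$ and large $T$, the minimax adversarial regret with $B$ communication rounds is
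$$\widetilde\Theta\Big(\min\Big\{V\sqrt{KT},\ \sqrt{KVT}+\sqrt K\,VT/B\Big\}\Big).$$

## 1 Introduction

In a cooperative multi-armed bandit (MAB) problem, agents pool their observations so that the team pays for exploration only once. Ideally, $V$ agents playing $T$ rounds do as well as one centralized learner with $VT$ pulls. The central question is how much communication this takes.

For *stochastic* rewards, logarithmically many communication rounds suffice (Wang et al., 2020). Liu, Li and Li (2021) showed that this remains true for *corrupted* rewards, if one accepts regret linear in the corruption level $C$. A single agent can do more. Without knowing its environment, it can have logarithmic regret on stochastic rewards, regret growing as $\sqrt C$ on corrupted rewards, and $\sqrt T$ regret on *adversarial* rewards (Zimmert and Seldin, 2021). Liu, Li and Li left open whether a team can achieve this best of three worlds. They also noted that running the single-agent algorithm jointly requires communication in every round.

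This paper answers their question and finds the communication that the answer requires. The amount is neither logarithmic nor linear. Up to logarithmic factors, it is the centralized regret bound divided by $\sqrt K$. No fixed schedule achieves this, so our agents meet at random times that the adversary cannot infer from their play.

### 1.1 Problem Setting

There are $V$ agents and $K\ge2$ arms, with $V\le K\le T$. In each round $t=1,\dots,T$:

- The adversary fixes a reward vector $r_v(t)\in[0,1]^K$ for each agent $v$.
- Each agent $v$ pulls an arm $i_v(t)$ and observes only $r_{v,i_v(t)}(t)$.
- Any agent may call a *meeting*, in which all agents exchange messages.

The communication cost $B_T$ is the number of rounds with a meeting. Our lower bounds allow messages of any length. Our algorithm sends at most $K+1$ numbers per agent per meeting. The agents have private random bits and a shared random string; Remark 2 removes the latter.

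As in Liu, Li and Li (2021), the adversary is *adaptive*. The vectors $r_v(t)$ are functions of its own random seed and of all arms pulled before round $t$. It knows the algorithm, but it does not observe the agents' random bits or their meetings. The regret is
$$\overline R_T=\max_{i\in[K]}\mathbb E\sum_{t=1}^T\sum_{v=1}^V\big(r_{v,i}(t)-r_{v,i_v(t)}(t)\big).$$

This general model is the **adversarial world**. In the **corrupted world**, vectors $r_v^S(t)\in[0,1]^K$ are drawn i.i.d. over agents and rounds, with mean $\mu$. The adversary sees those of round $t$ and replaces them by $r_v(t)$. The corruption level is the random variable
$$C=\sum_{t,v}\|r_v(t)-r_v^S(t)\|_\infty .$$
We assume a unique best arm $i^*$ and write $\Delta_{\min}=\min_{i\ne i^*}(\mu_{i^*}-\mu_i)$. The regret on the true means is $R_T=\sum_{t,v}(\mu_{i^*}-\mu_{i_v(t)})$. Corruption changes the total reward of $i^*$, and that of the agents, by at most $C$ each. Hence
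$$\mathbb E[R_T]\le\overline R_T+2\,\mathbb E[C].\tag{1}$$
The **stochastic world** is the case $C=0$.

Throughout, $L=\lceil\log_2(4KVT)\rceil$. The notation $O(\cdot)$ hides absolute constants, and $\widetilde O,\widetilde\Omega,\widetilde\Theta$ also hide powers of $L$.

### 1.2 Related Work

**Multi-agent MAB.** Cooperative adversarial bandits were studied by Cesa-Bianchi, Gentile and Mansour (2019) and Bar-On and Mansour (2019), and in a gossip model by Qiu, Zhang and Cesa-Bianchi (2026). These works restrict who may talk to whom, rather than how often.

The closest work on the frequency of communication is Patel et al. (2023), on federated linear bandits with an adaptive adversary and a fixed schedule. For fixed dimension and team size, their full speedup needs a number of communication rounds linear in $T$. Esfandiari et al. (2021) treat adversarial bandits with predetermined batches. Kanade, Liu and Radunović (2012) give regret–communication trade-offs under full information. We know of no earlier cooperative MAB algorithm with centralized regret against an adaptive adversary and $o(T)$ communication rounds.

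**Stochastic bandits with corruption.** The model is due to Lykouris, Mirrokni and Paes Leme (2018). Gupta, Koren and Talwar (2019) made the dependence on $C$ additive. For $V$ agents, Liu, Li and Li (2021) obtained $R_T=O(VC)+\widetilde O(K/\Delta_{\min})$. Ghaffari et al. (2024) and Hu and Chen (2025) removed the factor $V$. These multi-agent algorithms give neither a $\sqrt C$ bound nor an adversarial guarantee. For one agent, simultaneous stochastic and adversarial guarantees go back to Bubeck and Slivkins (2012).

**Techniques.** We use several known ideas:

- exponential weights with an optimistic bonus (Auer et al., 2002);
- the self-bounding argument (Zimmert and Seldin, 2021), with a learning rate driven by entropy (Ito, Tsuchiya and Honda, 2022);
- a binary tree of partial sums (Dwork et al., 2010), with terms sampled and reweighted as in Rhee and Glynn (2015);
- limiting an adaptive adversary by limiting what it learns about hidden randomness (Russo and Zou, 2016; Hassidim et al., 2020).

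### 1.3 Contributions

- We prove that an adaptive adversary forces polynomial communication (Theorem 1). Below about $\sqrt T$ meetings, cooperation saves at most a constant factor. With a fixed schedule, the same holds up to $T/K$ meetings.
- We give one algorithm for all three worlds (Theorem 2), resolving the question of Liu, Li and Li (2021). It knows neither the world, nor $C$, nor the gaps. Its guarantees are in the table below.
- We determine the whole trade-off between adversarial regret and meetings, in all of $K$, $V$, $T$ and $B$, up to logarithmic factors (Theorem 3).

| World | Regret $\overline R_T$ | Expected meetings |
|---|---|---|
| Stochastic | $O(KL^2/\Delta_{\min})$ | $\widetilde O(\sqrt K/\Delta_{\min})$ |
| Corrupted | $\widetilde O\big(K/\Delta_{\min}+\sqrt{K\mathbb E[C]/\Delta_{\min}}\big)$ | $\widetilde O\big(\sqrt K/\Delta_{\min}+\sqrt{\mathbb E[C]/\Delta_{\min}}\big)$ |
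| Adversarial | $\widetilde O(\sqrt{KVT})$ | $\widetilde O(\sqrt{VT})$ |

## 2 Lower Bound

Pooling data helps because the agents' samples are independent. An adaptive adversary can remove this independence without any agent noticing. In a few hidden windows of time, it answers every agent's *first* pull of an arm with the same coin. Each agent still sees fair coins, while the totals of the arms fluctuate much more than usual. The team can make up the resulting loss only by meeting inside these windows.

**Theorem 1 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Let $K\ge9$, $\lambda\in[1,V]$ and $\Delta\in(0,1/2]$, and let $T_0$ be an integer with $2VK^2\le T_0\le T$.*

*(i) There are $K$ corrupted instances with $\Delta_{\min}=\Delta$ and $\mathbb E[C]\le(\Delta+\lambda/V)VT_0$ such that, for every algorithm,*
$$\mathbb E[B_T]\le c\sqrt{\frac{VT_0}{\lambda\ln T}}\ \text{ on all of them}\quad\Longrightarrow\quad \overline R_T\ge c\sqrt{\lambda KVT_0}\ \text{ on one of them}.$$

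*(ii) If meetings are confined to a deterministic set of at most $T/K$ rounds, then some adaptive adversary forces $\overline R_T\ge cV\sqrt{KT}$.*

**Remark 1.** Taking $T_0=T$ and $\lambda=V$ gives regret $\Omega(V\sqrt{KT})$, the rate of isolated agents, unless there are $\widetilde\Omega(\sqrt T)$ meetings.

For an expected corruption budget $\bar C$, take $\lambda\le\Delta V$ and $T_0=\lfloor\bar C/(2\Delta V)\rfloor$, provided these lie in the allowed ranges. The regret is then $\Omega(\sqrt{\lambda K\bar C/\Delta})$ unless there are $\widetilde\Omega(\sqrt{\bar C/(\lambda\Delta)})$ meetings. Theorem 2 matches both statements.

## 3 Our Algorithm

Algorithm 1 runs in epochs. It maintains a score vector $G\in\mathbb R^K$ and a temperature $w$, with potential
$$\Phi_w(G)=w\ln\sum_i e^{G_i/w}.$$
A parameter $\lambda\in[1,V]$ trades regret for communication. The table above is the case $\lambda=1$.

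Each epoch has a base distribution $p$ and a length $N=2^J$. We number its rounds $1,\dots,N$. Let $\Sigma=\mathrm{diag}(p)-pp^\top$, and write
$$\langle x,y\rangle_p=x^\top\Sigma y,\qquad \|x\|_p^2=\langle x,x\rangle_p=\mathrm{Var}_{i\sim p}(x_i).$$
Agent $v$ forms reward estimates $\hat r_v(t)$. For an interval $I$, let $Z_v(I)=\sum_{t\in I}\hat r_v(t)$ and $Z(I)=\sum_vZ_v(I)$.

For $1\le s<N$, let $2^{j(s)}$ be the largest power of two dividing $s$, and put
$$I_s=(s-2^{j(s)},\,s],\qquad I_s^+=(s,\,s+2^{j(s)}].$$
These are the sibling pairs of the binary tree on $[N]$. Define
$$\beta_j=\frac8w\Big(1+\frac1L\Big)^{J-1-j},\qquad \alpha_{v,s}=\frac{L|I_s|}{VN}+3L\,\beta_{j(s)}\sqrt{|I_s|}\,\|Z_v(I_s)\|_p,\tag{2}$$
and set $\alpha_s=\sum_v\alpha_{v,s}$ and $\rho_s=1-e^{-\alpha_s}$. Let $\theta_s\in\{0,1\}$ indicate a meeting after round $s$. The sampling distributions are
$$q_v(t)=p+\lambda\sum_{s:\,t\in I_s^+}\beta_{j(s)}\,\Sigma Z_v(I_s),\qquad q_0(t)=p+\sum_{s:\,t\in I_s^+}\beta_{j(s)}\frac{\theta_s}{\rho_s}\,\Sigma Z(I_s).\tag{3}$$

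---

**Algorithm 1: Cooperative Bandits with Secret Meetings**

**Input:** horizon $T$ and $\lambda\in[1,V]$.

Set $G=0$ and $w=400K$. Repeat the following epoch until $T$ rounds have been played.

1. Set $P_i\propto e^{G_i/w}$ and $p_i=(1-K/w)P_i+1/w$.
2. Let $N$ be the largest power of two that is at most $w/(400V)$ and at most the number of rounds left.
3. For $t=1,\dots,N$:
   - *Step 1: Play.* Toss a shared fair coin. On heads (a *solo* round), each agent $v$ independently draws its arm from $q_v(t)$. On tails (a *joint* round), all agents pull one common arm, drawn from $q_0(t)$ with the shared string. Set
$$\hat r_{v,i}(t)=\frac{2\,r_{v,i}(t)\,\mathbb I\{\text{solo round},\ i_v(t)=i\}}{q_{v,i}(t)}.$$
   - *Step 2: Secret meeting.* If $t<N$, each agent $v$ independently calls a meeting with probability $1-e^{-\alpha_{v,t}}$. If anyone calls, every agent broadcasts $Z_v(I_t)$.
4. *Step 3: Closing meeting.* The agents meet and compute
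$$z=Z([N]),\qquad Y=\frac1{Lw}\sum_v\sum_{s<N}\|Z_v(I_s)\|_p^2,\qquad X=K+Y.$$
They add $\min\{z_i,w\}+1/p_i$ to each $G_i$. They then replace $w$ by the solution $w'>w$ of $\Phi_{w'}(G)=\Phi_w(G)+\lambda X$.

---

The solution $w'$ exists because $\Phi_w(G)$ is continuous, strictly increasing and unbounded in $w$. A meeting after round $s<N$ has conditional probability $\rho_s$. When it happens, everyone learns $Z(I_s)$ and $\rho_s$, so $q_0(t)$ is always computable. The design has three ingredients.

**Betting on momentum.** Updating exponential weights only once per epoch costs about $\|z\|_p^2/w$, which can be very large. Tilting play along $\Sigma Z(I_s)$ during $I_s^+$ is a bet that the recent trend continues. It pays $\langle Z(I_s),Z(I_s^+)\rangle_p$, and
$$2\sum_{s<N}\langle Z(I_s),Z(I_s^+)\rangle_p=\|z\|_p^2-\sum_{t\le N}\|Z(\{t\})\|_p^2 .$$
So the bets refund the cost of stale weights, except for the per-round term that a centralized learner also pays.

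**Secret meetings.** Each bet on the team's data needs a meeting. We therefore place it only with probability $\rho_s$, at $1/\rho_s$ times the stake. An adversary who noticed the bet would turn the rewards against it. The rates (2) keep the stake too small to detect from the arms pulled during $I_s^+$. Pulling a common arm shows the adversary one sample per round instead of $V$.

**Paying for silence.** If an agent's own rewards drift strongly, it calls many meetings. In that case its private bets in $q_v$ earn a surplus of about $\lambda Y$. Step 3 spends this surplus on a higher temperature, which lowers all later calling rates.

**Remark 2.** Without a shared string, let each agent toss its own coin and draw its own arm from $q_0(t)$, and multiply the second term of $\alpha_{v,s}$ by $\sqrt V$. The regret bounds below are unchanged, and the bound on meetings grows by a factor $\sqrt V$ (Appendix F).

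## 4 Regret and Communication Analysis

Let $M=\min_i\mathbb E\,|\{(v,t):i_v(t)\ne i\}|$ be the expected number of pulls away from the most played arm.

**Theorem 2 (Upper bound).** *Against every adaptive adversary, Algorithm 1 satisfies*
$$\overline R_T=O\big(L\sqrt{\lambda KM}+\lambda KL^2\big),\qquad \mathbb E[B_T]=O\big(L^3\sqrt{M/\lambda}+\sqrt K\,L^4\big).$$
*Always $M\le VT$. In the corrupted and stochastic worlds,*
$$\Delta_{\min}M\le\mathbb E[R_T]=O\Big(\mathbb E[C]+\frac{\lambda KL^2}{\Delta_{\min}}\Big).$$

**Theorem 3 (Optimal trade-off).** *Let $K\ge9$, $T\ge2VK^2$ and $B\ge1$. Among algorithms with $\mathbb E[B_T]\le B$ against every adaptive adversary, the minimax value of $\overline R_T$ is*
$$\widetilde\Theta\Big(\min\Big\{V\sqrt{KT},\ \sqrt{KVT}+\frac{\sqrt K\,VT}{B}\Big\}\Big).$$

**Remark 3.** Cooperation starts to help at about $\sqrt T$ meetings and gives its full benefit at about $\sqrt{VT}$. Neither threshold depends on $K$, apart from logarithms. The two regimes are distinct once $V$ exceeds a fixed power of $L$.

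**Proof Sketch.** In Lemmas 1–3 we fix an epoch and condition on the history before it. The first lemma shows that the algorithm is well defined.

**Lemma 1.** *The vectors $q_0(t),\dots,q_V(t)$ are probability distributions, each at least $p/2$ coordinatewise. Conditionally on the history before round $t$,*
$$\mathbb E\,\hat r_v(t)=r_v(t),\qquad \mathbb E\,\hat r_{v,i}(t)^2\le\frac4{p_i},\qquad \mathbb E\Big(\sum_v\hat r_{v,i}(t)\Big)^2\le\frac{4V}{p_i}+2V^2 .$$

The key step is that a secret bet pays almost as much as a bet that is always placed, even against an adaptive adversary.

**Lemma 2.** *For every $s<N$,*
$$\mathbb E\Big[\frac{\theta_s}{\rho_s}\langle Z(I_s),Z(I_s^+)\rangle_p\Big]\ge\mathbb E\Big[\langle Z(I_s),Z(I_s^+)\rangle_p-\frac{\|Z(I_s)\|_p^2+\|Z(I_s^+)\|_p^2}{2L}\Big].$$

The error at one level of the tree is absorbed by the slightly larger stake at the level below. This gives the refund.

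**Lemma 3.** *The expected total reward of the agents in the epoch is at least*
$$\mathbb E\Big[p^\top z+\frac2w\|z\|_p^2+\lambda Y\Big]-\lambda K.$$

It follows that an epoch costs $O(\lambda K)$ regret, however long it is. It also costs $O(L^2\,\mathbb E\sqrt X)$ expected meetings. It remains to count epochs. Index them by $\tau$, let $u_\tau=1-\max_ip_i$ in epoch $\tau$, and put $S=\sum_\tau VN_\tau u_\tau$.

**Lemma 4.** *We have $\mathbb E[S]\le2M$. In every run, all but at most $2L^2$ epochs form a set $\mathcal R$ with*
$$\sum_{\tau\in\mathcal R}\sqrt{X_\tau}=O\big(L\sqrt{S/\lambda}\big).$$

Since $X_\tau\ge K$, Lemma 4 bounds both the number of epochs and the number of meetings. Complete proofs are in the appendices.

## 5 Discussion

### 5.1 Fixed Schedules versus Secret Meetings

The algorithms of Liu, Li and Li (2021) and Hu and Chen (2025) meet at logarithmically many predetermined times. By Theorem 1(ii), no change to their estimators or sampling rules can give a speedup in the adversarial world for large $T$. Hidden meeting times reduce the dependence on the horizon from $T$ to $\sqrt T$.

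### 5.2 Alternative Regret Notions

Inequality (1) links the regret on true means to the regret on observed rewards. Their communication costs are nevertheless very different. A near-optimal bound on $\mathbb E[R_T]$ needs only logarithmically many meetings at every corruption level (Hu and Chen, 2025). A near-optimal bound on $\overline R_T$ needs about $\sqrt C$ meetings, by Remark 1.

### 5.3 Open Questions

Our guarantees hold in expectation and use $K/\Delta_{\min}$ rather than the sum of inverse gaps. We do not claim that the factor $\sqrt K/\Delta_{\min}$ in the stochastic meeting count is optimal. Our bounds are tight for meetings, and the optimal number of bits is not determined here. Finally, Lemma 2 requires that the adversary cannot observe meetings. It would be interesting to find the trade-off when it can.

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
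- Y. Bar-On, Y. Mansour. Individual regret in cooperative nonstochastic multi-armed bandits. *NeurIPS*, 2019.
- S. Bubeck, A. Slivkins. The best of both worlds: stochastic and adversarial bandits. *COLT*, 2012.
- N. Cesa-Bianchi, C. Gentile, Y. Mansour. Delay and cooperation in nonstochastic bandits. *JMLR*, 2019.
- C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.
- H. Esfandiari, A. Karbasi, A. Mehrabian, V. Mirrokni. Regret bounds for batched bandits. *AAAI*, 2021.
- F. Ghaffari, X. Wang, J. Zuo, M. Hajiesmaili. Multi-agent stochastic bandits robust to adversarial corruptions. arXiv:2411.08167, 2024.
- A. Gupta, T. Koren, K. Talwar. Better algorithms for stochastic bandits with adversarial corruptions. *COLT*, 2019.
- A. Hassidim, H. Kaplan, Y. Mansour, Y. Matias, U. Stemmer. Adversarially robust streaming algorithms via differential privacy. *NeurIPS*, 2020.
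- Z. Hu, C. Chen. A near-optimal, scalable and parallelizable framework for stochastic bandits robust to adversarial corruptions and beyond. *NeurIPS*, 2025.
- S. Ito, T. Tsuchiya, J. Honda. Nearly optimal best-of-both-worlds algorithms for online learning with feedback graphs. *NeurIPS*, 2022.
- V. Kanade, Z. Liu, B. Radunović. Distributed non-stochastic experts. *NeurIPS*, 2012.
- J. Liu, S. Li, D. Li. Cooperative stochastic multi-agent multi-armed bandits robust to adversarial corruptions. arXiv:2106.04207, 2021.
- T. Lykouris, V. Mirrokni, R. Paes Leme. Stochastic bandits robust to adversarial corruptions. *STOC*, 2018.
- K. K. Patel, L. Wang, A. Saha, N. Srebro. Federated online and bandit convex optimization. *ICML*, 2023.
- H. Qiu, M. Zhang, N. Cesa-Bianchi. Near-optimal regret for distributed adversarial bandits: a black-box approach. arXiv:2602.06404, 2026.
- C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.
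- D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
- Y. Wang, J. Hu, X. Chen, L. Wang. Distributed bandit learning: near-optimal regret with efficient communication. *ICLR*, 2020.
- J. Zimmert, Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

## Appendix A. Basic Facts and Notation

For distributions on a finite set, let $\chi^2(\mathsf P\|\mathsf Q)=\sum(\mathsf P-\mathsf Q)^2/\mathsf Q=\mathbb E_{\mathsf P}[\mathsf P/\mathsf Q]-1$. We use three standard facts.

- **(F1)** $|\mathbb E_{\mathsf P}f-\mathbb E_{\mathsf Q}f|\le\sqrt{\chi^2(\mathsf P\|\mathsf Q)\,\mathbb E_{\mathsf Q}f^2}$, by Cauchy–Schwarz.
- **(F2)** $\chi^2(\mathsf P\|\mathsf Q)$ is convex in $\mathsf Q$.
- **(F3)** Let $\mathsf P,\mathsf Q$ be laws of sequences. Suppose their conditional laws at step $t$ have divergence at most a constant $x_t$, for every prefix. Then $1+\chi^2(\mathsf P\|\mathsf Q)\le\prod_t(1+x_t)\le e^{\sum_tx_t}$.

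In Appendices C–E, every history includes the adversary's seed. Thus $r_v(t)$ is determined by the history before round $t$.

For each $t\in[N]$, the intervals $\{I_s:t\in I_s^+\}$ are disjoint, and there are at most $J\le L$ of them. We also have
$$\sum_{s<N}|I_s|=\frac{JN}2,\qquad \frac8w\le\beta_j\le\frac{22}w\quad(0\le j<J),\qquad \frac{VN}{w}\le\frac1{400}.\tag{4}$$
Finally, $(\Sigma x)_i=p_i(x_i-p^\top x)$. So $\Sigma x$ sums to zero and $\sum_i(\Sigma x)_i^2/p_i=\|x\|_p^2$.

## Appendix B. Lower Bound: Proof of Theorem 1

### B.1 Preliminaries: hidden signs and adversary

Put
$$\phi=\frac{\lambda}{2V},\quad k=K-1,\quad m=\Big\lfloor\frac k4\Big\rfloor,\quad n=\Big\lfloor\frac{T_0}m\Big\rfloor,\quad a=2\sqrt{K\ln T},\quad \epsilon=\frac1{2\lceil2\sqrt{\phi n}\rceil}.$$
The assumptions give $\phi\le1/2$, $K/8\le m\le K/4$, $\phi T_0\ge K^2$ and $\phi n\ge\phi T_0/(2m)\ge m$. Hence
$$\frac1{6\sqrt{\phi n}}\le\epsilon\le\frac1{4\sqrt{\phi n}},\qquad \epsilon m\le a.\tag{5}$$

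**Hidden variables.** Split the first $nm$ rounds into $n$ windows of length $m$. Window $b$ is *active* if $A_b=1$, where $A_b\sim\mathrm{Bernoulli}(\phi)$. For $i\in[k]$, let $\sigma_{b,i}$ be a uniform sign. All these variables are independent. Define martingales by $h_{0,i}=1/2$ and
$$h_{b,i}=h_{b-1,i}+\epsilon A_b\sigma_{b,i}\,\mathbb I\{0<h_{b-1,i}<1\}.$$
They stay in $[0,1]$ because $1/(2\epsilon)$ is an integer. Call arm $i$ *free* in window $b$ if $0<h_{b-1,i}<1$. By Chebyshev's inequality, this has probability at least $1-4\epsilon^2\phi n\ge3/4$.

Given $(A,\sigma)$, let $i^*=i$ with probability $h_{n,i}/k$ for each $i\in[k]$, and let $i^*=K$ otherwise. Since $\mathbb E[h_{n,i}\mid A]=1/2$, the arm $i^*$ is independent of $A$.

**Rewards.** Each reward has the form $(1+\text{sign})/2$. In an active window, arm $i\in[k]$ is *live* for agent $v$ if $v$ has not pulled it earlier in the window and has not been cut off. A live arm has sign $\sigma_{b,i}$. Every other sign is *fresh*, meaning uniform and independent across agents, arms and rounds.

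Let $U_v$ and $U_v'$ be the running sums of $\sigma_{b,i}$ and of $h_{b-1,i}\sigma_{b,i}$, over the live arms pulled by $v$ in the window. Once $|U_v|$ or $|U'_v|$ exceeds $a$, agent $v$ is *cut off* for the rest of the window.

**Instances.** Instance $i$ has independent Bernoulli arms, with mean $1/2+\Delta$ for arm $i$ and $1/2$ for the others. Its adversary draws $(A,\sigma)$ conditionally on $i^*=i$.

In each of the first $nm$ rounds, the adversary changes each reward $1$ of arm $i$ to $0$ with probability $\Delta/(1/2+\Delta)$. This produces the fresh signs. It then overwrites the live arms. It does nothing after round $nm$. Since $i^*$ is independent of $A$, we get $\mathbb E[C]\le(\Delta+\phi)VT_0$.

Drawing the instance from the law of $i^*$ gives the process described above. Let $\mathrm{Reg}$ be the expected regret against $i^*$ over the first $nm$ rounds of this mixture. Later rounds add nonnegative expected regret, so some instance has $\overline R_T\ge\mathrm{Reg}$.

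### B.2 Proof of part (i)

**Step 1: a formula for the regret.** In an active window $b$, let $D_{v,i}$ count the rounds in which $i$ is live for $v$. With $U_v$ evaluated at the end of the window, put
$$\Gamma_{b,v}=\frac1k\sum_{i\le k}h_{b-1,i}\sigma_{b,i}D_{v,i}-U_v,\qquad \Psi_{b,v}=\frac1k\sum_{i\text{ free}}D_{v,i}.$$
Fresh signs contribute zero in expectation, both to $i^*$ and to the agents. The live signs of $i^*$ for agent $v$ contribute $\frac1k\sum_i\mathbb E[A_bh_{n,i}\sigma_{b,i}D_{v,i}]$.

By the martingale property, we may replace $h_{n,i}$ by $h_{b,i}$. In an active window, $h_{b,i}\sigma_{b,i}=h_{b-1,i}\sigma_{b,i}+\epsilon\,\mathbb I\{i\text{ free}\}$. Therefore
$$2\,\mathrm{Reg}=\sum_{b,v}\mathbb E\big[A_b(\Gamma_{b,v}+\epsilon\Psi_{b,v})\big].\tag{6}$$

**Step 2: the silent run.** Condition on all the agents' random bits and on everything that happened before window $b$, but not on $i^*$. In the *silent run* of the window, each agent acts as if no meeting has been called in it. After the point where it would itself call one, it pulls arm $K$.

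Let $E_v$ be the event that $v$ would call. The real run has a meeting in the window exactly on $E=\bigcup_vE_v$. Outside $E$, the two runs coincide.

Consider the silent run of an active window. Every sign that $v$ observes is either fresh or a $\sigma_{b,i}$ that it has not seen. So its observations are independent uniform signs, and $U_v,U_v'$ are martingales. Also, $D_{v,i}$ does not depend on $\sigma_{b,i}$. Hence $\Gamma_{b,v}$ has mean zero.

By Kolmogorov's inequality, $v$ is cut off with probability at most $2m/a^2\le1/8$. If it is not cut off, all but at most $m\le k/4$ of the $k$ arms stay live throughout. Averaging also over the past, we obtain
$$\mathbb E\big[\Gamma_{b,v}^{\rm silent}+\epsilon\Psi_{b,v}^{\rm silent}\mid A_b=1\big]\ge\epsilon m\Big(\frac34-\frac14-\frac18\Big)=\frac38\epsilon m.\tag{7}$$

**Step 3: meetings rarely hit active windows.** Keep the conditioning of Step 2. An agent's silent observations have the same law in active and inactive windows. So $e_v=\mathbb P(E_v\mid A_b)$ does not depend on $A_b$. In an inactive window, the events $E_v$ are independent. Thus
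$$\mathbb P(E\mid A_b=1)\le\min\Big\{1,\sum_ve_v\Big\}\le2\Big(1-\prod_v(1-e_v)\Big)=2\,\mathbb P(E\mid A_b=0)\le4\,\mathbb P(E).$$
The expected number of active windows with a meeting is therefore at most $4\phi\,\mathbb E[B_T]$.

**Step 4: one meeting gains little.** Let $W=\sum_{i\le k}h_{b-1,i}\sigma_{b,i}$. Hoeffding's inequality gives $\mathbb P(|W|>a\mid A_b=1)\le2/T^2$.

In either run, at the start of any round before $v$ is cut off, the sum of $h_{b-1,i}\sigma_{b,i}$ over its live arms equals $W-U'_v$. So if $|W|\le a$, then
$$|\Gamma_{b,v}|\le\frac mk\cdot2a+(a+1)\le2a.$$
In all cases, $|\Gamma_{b,v}|\le2m$ and $0\le\epsilon\Psi_{b,v}\le\epsilon m\le a$. The real and silent values of $\Gamma_{b,v}+\epsilon\Psi_{b,v}$ thus differ by at most $5a\,\mathbb I\{E\}+4m\,\mathbb I\{|W|>a\}$.

**Step 5: put together.** By (5)–(7) and Steps 3 and 4,
$$\frac{2\,\mathrm{Reg}}V\ge\frac38\epsilon\phi nm-20a\phi\,\mathbb E[B_T]-\frac4T\ge\frac{\sqrt{\phi KT_0}}{64}-40\phi\sqrt{K\ln T}\,\mathbb E[B_T]-\frac4T.$$
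Since $\phi KT_0\ge9^3$ and $T\ge162$, we have $4/T\le\sqrt{\phi KT_0}/256$. For small enough $c$, the assumed bound on $\mathbb E[B_T]$ makes the middle term at most $\sqrt{\phi KT_0}/256$ as well. Hence
$$\mathrm{Reg}\ge V\sqrt{\phi KT_0}/256=\Omega\big(\sqrt{\lambda KVT_0}\big).\qquad\blacksquare$$

### B.3 Proof of part (ii)

Take $T_0=T$. There are $n\ge3T/K$ windows, so $n'\ge2T/K$ of them contain no scheduled meeting. Make exactly these windows active, and replace $\phi n$ by $n'$ in the definition of $\epsilon$. In active windows, the real and silent runs now coincide. Steps 1 and 2 give
$$2\,\mathrm{Reg}/V\ge\tfrac38\epsilon n'm\ge m\sqrt{n'}/16=\Omega(\sqrt{KT}).\qquad\blacksquare$$

## Appendix C. Algorithm Properties: Proof of Lemma 1

Each vector in (3) sums to one. We prove the lower bound $p/2$ by induction on $t$.

If it holds in earlier rounds $t'$, then $\hat r_v(t')\ge0$ and $p^\top\hat r_v(t')\le4$. Hence, coordinatewise,
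$$\Sigma Z_v(I_s)\ge-4|I_s|\,p,\qquad \Sigma Z(I_s)\ge-4V|I_s|\,p.$$
By (4) and $\lambda\le V$, we get $q_v(t)\ge(1-88\lambda N/w)p\ge p/2$.

For $q_0(t)$, note that
$$\frac1{\rho_s}=1+\frac1{e^{\alpha_s}-1}\le1+\frac1{\alpha_s}.\tag{8}$$
Since $\alpha_s\ge L|I_s|/N$, we have $|I_s|/\rho_s\le|I_s|+N/L$. These quantities sum to at most $2N$ over the $s$ with $t\in I_s^+$. So $q_0(t)\ge(1-176VN/w)p\ge p/2$, whatever the values of the $\theta_s$.

Given a solo round, the $\hat r_{v,i}(t)$ are independent over $v$. Each has mean $2r_{v,i}(t)\le2$ and second moment at most $4/q_{v,i}(t)\le8/p_i$. In a joint round they vanish. Averaging the two cases gives the three moment statements. $\blacksquare$

## Appendix D. Value of the Bets: Proofs of Lemmas 2 and 3

### D.1 Proof of Lemma 2

Condition on the history up to the moment just before $\theta_s$ is drawn. This fixes $Z(I_s)$, $\alpha=\alpha_s$ and $\rho=\rho_s$.

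Let the *trajectory* consist of the round types and the arms during $I_s^+$, together with the indicators $\theta_{s'}$ for $s<s'<s+|I_s|$. Let $\mathsf P_1$ and $\mathsf P_0$ be its laws given $\theta_s=1$ and $\theta_s=0$. Its overall law is $\bar{\mathsf P}=\rho\mathsf P_1+(1-\rho)\mathsf P_0$.

The rewards depend only on the seed and on past arms. So the rewards, the estimates, the vectors $q_v$ for $v\ge1$, and the later rates $\rho_{s'}$ are the same functions of the trajectory under both laws. In particular, so is
$$f=\langle Z(I_s),Z(I_s^+)\rangle_p .$$

The only difference between the laws is that $\mathsf P_1$ adds $b=\beta_{j(s)}\Sigma Z(I_s)/\rho$ to $q_0(t)$. A round is joint with probability $1/2$, and $q_0(t)\ge p/2$ under $\mathsf P_0$. So the conditional divergence of one round is at most
$$\frac12\sum_i\frac{b_i^2}{p_i/2}=\frac{\beta_{j(s)}^2\|Z(I_s)\|_p^2}{\rho^2}.$$
The triangle inequality and (2) give $3L\beta_{j(s)}\sqrt{|I_s|}\,\|Z(I_s)\|_p\le\alpha$. By (8), $\alpha/\rho\le1+\alpha$. Fact (F3) then yields
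$$\chi^2(\mathsf P_1\|\mathsf P_0)\le e^x-1,\qquad x=\frac{(1+\alpha)^2}{9L^2}.$$

We claim that $\chi^2(\mathsf P_1\|\bar{\mathsf P})\le1/L^2$.

**Case 1: $1+\alpha\le3L$.** Then $x\le1$. By (F2) and $(1+\alpha)^2e^{-\alpha}\le4/e$,
$$\chi^2(\mathsf P_1\|\bar{\mathsf P})\le(1-\rho)(e^x-1)\le2xe^{-\alpha}\le1/L^2 .$$

**Case 2: $1+\alpha>3L$.** Then $\alpha>2L$. Since $\mathsf P_1\le\bar{\mathsf P}/\rho$,
$$\chi^2(\mathsf P_1\|\bar{\mathsf P})\le\frac1\rho-1=\frac1{e^\alpha-1}\le\frac2{\alpha^2}\le\frac1{L^2}.$$

Now $\mathbb E[\theta_sf/\rho]=\mathbb E_{\mathsf P_1}f$. By (F1) and Cauchy–Schwarz,
$$\mathbb E_{\mathsf P_1}f\ge\mathbb E_{\bar{\mathsf P}}f-\frac1L\|Z(I_s)\|_p\sqrt{\mathbb E_{\bar{\mathsf P}}\|Z(I_s^+)\|_p^2}.$$
Apply the AM–GM inequality to the last product and average over the history. $\blacksquare$

### D.2 Proof of Lemma 3

Given the past, agent $v$ plays from $\frac12(q_v(t)+q_0(t))$, and $\hat r_v(t)$ is unbiased. By (3), the expected reward of the epoch equals
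$$\mathbb E[p^\top z]+\frac12\sum_{s<N}\beta_{j(s)}\mathbb E\Big[\frac{\theta_s}{\rho_s}\langle Z(I_s),Z(I_s^+)\rangle_p\Big]+\frac\lambda2\sum_{s<N}\beta_{j(s)}\sum_v\mathbb E\langle Z_v(I_s),Z_v(I_s^+)\rangle_p.\tag{9}$$

For $0\le j\le J$, let $I$ range over the dyadic intervals of length $2^j$, and define
$$Q_j=\sum_I\mathbb E\|Z(I)\|_p^2,\qquad Q'_j=\sum_I\sum_v\mathbb E\|Z_v(I)\|_p^2 .$$
Since $\|x\|_p^2\le\sum_ip_ix_i^2$ and $V\le K$, Lemma 1 gives $Q_0\le6KVN$ and $Q_0'\le4KVN$.

Extend (2) to $j=-1$. Then $(1+1/L)\beta_j=\beta_{j-1}$, $\beta_{J-1}=8/w$ and $\beta_{-1}\le22/w$. We use $2\langle x,y\rangle_p=\|x+y\|_p^2-\|x\|_p^2-\|y\|_p^2$ on each sibling pair.

By Lemma 2, the second term of (9) is at least
$$\frac14\sum_{j<J}\big(\beta_jQ_{j+1}-\beta_{j-1}Q_j\big)=\frac14\big(\beta_{J-1}Q_J-\beta_{-1}Q_0\big)\ge\frac2w\,\mathbb E\|z\|_p^2-\frac K{10}.$$

The third term of (9) equals
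$$\frac\lambda4\sum_{j<J}\beta_j(Q'_{j+1}-Q'_j)=\frac\lambda4\Big(\beta_{J-1}Q'_J-\beta_{-1}Q'_0+\frac1L\sum_{j<J}\beta_jQ'_j\Big)\ge\lambda\,\mathbb E[Y]-\frac{\lambda K}{10}.$$
The last step uses $\beta_j\ge8/w$ and $\sum_{j<J}Q'_j\ge Lw\,\mathbb E[Y]$. Adding the two bounds proves the lemma. $\blacksquare$

## Appendix E. Regret and Communication: Proof of Theorem 2

### E.1 Counting epochs: proof of Lemma 4

Fix an arm $i$. By Lemma 1, each pull in epoch $\tau$ differs from $i$ with conditional probability at least $(1-p_i)/2\ge u_\tau/2$. Hence $\mathbb E[S]\le2M$.

Call an epoch *short* if fewer than $w/(400V)$ rounds are left when it starts. A short epoch uses more than half of the remaining rounds, so there are at most $L$ of them. Every other epoch satisfies
$$w\le400VT,\qquad w<800VN.\tag{10}$$

Let $\delta_\tau=w_{\tau+1}/w_\tau-1$. Let $\mathcal R$ be the set of epochs that are not short and have $\delta_\tau\le1/L$. The temperature increases and starts at $400K\ge800$. By (10) and $1+1/L\ge2^{1/L}$, at most $L^2$ non-short epochs lie outside $\mathcal R$. So at most $2L^2$ epochs lie outside $\mathcal R$ in all. Likewise,
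$$\sum_{\tau\in\mathcal R}\delta_\tau\le2\sum_{\tau\in\mathcal R}\ln(1+\delta_\tau)\le2\ln(VT)\le2L.\tag{11}$$

Fix an epoch in $\mathcal R$ and drop its index. Let $G$ and $G'$ be the scores before and after its update, so $0\le G'-G\le2w$. For $y\in[w,(1+\delta)w]$, let $P^y_i\propto e^{G'_i/y}$. Differentiation gives $\partial_y\Phi_y(G')=H(P^y)$, the Shannon entropy. We show that $H(P^y)=O(Lu)$.

Let $\ell$ maximize $P_i$, and put $x_i=P_i/P_\ell\le1$. For $i\ne\ell$,
$$P_i^y\le e^{(G'_i-G'_\ell)/y}\le e^2x_i^{1-1/L}\le e^3(x_i+e^{-L}).$$
The last step follows by treating $x_i\ge e^{-L}$ and $x_i<e^{-L}$ separately.

We have $P_\ell\ge p_\ell=1-u$, so $\sum_{i\ne\ell}x_i\le2u$ when $u\le1/2$. Also $u\ge(K-1)/w\ge K/(800VT)$ by (10), so $Ke^{-L}=O(u)$. Thus $u':=1-P_\ell^y=O(u)$. This conclusion is trivial when $u>1/2$.

Fano's bound gives $H(P^y)\le u'\ln(eK/u')$. The right side is increasing in $u'\in(0,1]$, and $\ln(eK/u)=O(L)$. Hence $H(P^y)=O(Lu)$.

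The temperature rule and (10) now give
$$\lambda X=\int_w^{(1+\delta)w}H(P^y)\,dy=O(L\cdot VNu\cdot\delta).$$
Take square roots and sum over $\mathcal R$. By Cauchy–Schwarz and (11), $\sum_{\mathcal R}\sqrt{X_\tau}=O(L\sqrt{S/\lambda})$. $\blacksquare$

Let $n$ be the number of epochs. Since $X_\tau\ge K$, Lemma 4 and Jensen's inequality imply
$$\mathbb E[n]=O\Big(L^2+L\sqrt{M/(\lambda K)}\Big).\tag{12}$$

### E.2 Proof of the regret bound

Fix an epoch and condition on its past.

**The scores are nearly optimistic.** Let $g_i=\sum_{t,v}r_{v,i}(t)\le VN\le w/2$ be the total reward of arm $i$ in the epoch. Then
$$(z_i-w)_+\le(z_i-g_i-w/2)_+\le\frac{(z_i-g_i)^2}{2w}.$$
The difference $z_i-g_i$ is a sum of martingale differences. By Lemma 1, its second moment is at most $N(4V/p_i+2V^2)$. So $\mathbb E(z_i-w)_+\le1/p_i+K$, and
$$\mathbb E\big[\min\{z_i,w\}+1/p_i\big]\ge\mathbb E[g_i]-K.\tag{13}$$

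**The potential grows little faster than the reward.** Let $\tilde z_i=\min\{z_i,w\}$. Using $e^x\le1+x+x^2$ for $x\le1$,
$$\Phi_w(G+\tilde z)-\Phi_w(G)\le P^\top\tilde z+\frac{\mathrm{Var}_P(\tilde z)}w\le P^\top z+\frac2w\|z\|_p^2 .$$
The second inequality holds because truncation does not increase variance and $P\le2p$. Moreover,
$$\mathbb E[P^\top z]\le\mathbb E[p^\top z]+KVN/w\le\mathbb E[p^\top z]+K.$$

After $\tilde z$ is added, the normalized exponential weights are at most $eP\le2ep$. Since $1/p_i\le w$ and $e^x\le1+2x$ on $[0,1]$, adding the bonuses $1/p_i$ raises $\Phi_w$ by at most $4eK\le11K$. The temperature update then adds exactly $\lambda K+\lambda Y$. By Lemma 3,
$$\mathbb E[\text{increase of the potential}]\le\mathbb E[\text{reward of the agents}]+14\lambda K.\tag{14}$$

**Summing over epochs.** The potential starts at $400K\ln K$ and is always at least $\max_iG_i$. Summing (13) and (14), and then using (12), gives
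$$\overline R_T\le400K\ln K+15\lambda K\,\mathbb E[n]=O\big(L\sqrt{\lambda KM}+\lambda KL^2\big).\tag{15}$$

### E.3 Communication analysis

In one epoch, (2), (4) and Cauchy–Schwarz give
$$\sum_{s<N}\alpha_s\le\frac{L^2}2+\frac{66L}w\sqrt{\frac{VLN}2}\sqrt{LwY}\le\frac{L^2}2+3L^2\sqrt Y .$$
We have $\rho_s\le\alpha_s$, and each epoch has one closing meeting. Therefore
$$\mathbb E[B_T]\le4L^2\,\mathbb E\sum_\tau\sqrt{X_\tau}.\tag{16}$$

Lemma 4 bounds the sum over $\mathcal R$. For the other epochs, we first bound $X$ in conditional expectation given the past.

Write $Z_v(I)$ as $\sum_{t\in I}r_v(t)$ plus a sum of martingale differences. Centering the first part at its coordinate $\ell=\arg\max_ip_i$ shows that its squared seminorm is at most $u|I|^2$. By Lemma 1, the second part has expected squared seminorm at most $4K|I|$. Thus
$$\mathbb E\|Z_v(I)\|_p^2\le|I|(2uN+8K),$$
and (4) gives $\mathbb E[X]\le2K+Nu$.

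At most $2L^2$ epochs lie outside $\mathcal R$. By Cauchy–Schwarz, Jensen's inequality and $\lambda\le V$,
$$\mathbb E\sum_{\tau\notin\mathcal R}\sqrt{X_\tau}\le\sqrt{2L^2\big(2K\,\mathbb E[n]+\mathbb E[S]/V\big)}\le\sqrt K\big(L^2+\mathbb E[n]\big)+2L\sqrt{M/\lambda}.$$
Together with Lemma 4, (12) and (16), this gives $\mathbb E[B_T]=O(L^3\sqrt{M/\lambda}+\sqrt KL^4)$.

### E.4 The corrupted and stochastic worlds

Every pull of an arm other than $i^*$ adds at least $\Delta_{\min}$ to $R_T$. So $\Delta_{\min}M\le\mathbb E[R_T]$. By (1) and (15),
$$\mathbb E[R_T]\le2\,\mathbb E[C]+O\Big(L\sqrt{\lambda K\,\mathbb E[R_T]/\Delta_{\min}}+\lambda KL^2\Big).$$
Solving this quadratic inequality gives $\mathbb E[R_T]=O(\mathbb E[C]+\lambda KL^2/\Delta_{\min})$. $\blacksquare$

## Appendix F. Proofs of Theorem 3 and Remark 2

**Proof of Theorem 3.** The claimed rate is of order $\sqrt{\lambda^*KVT}$, where $\lambda^*=\min\{V,\max\{1,VT/B^2\}\}$. We use two results of Auer et al. (2002):

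- Any single learner with $n\ge K$ pulls has expected regret $\Omega(\sqrt{Kn})$ on some Bernoulli instance.
- Exp3 has expected regret $O(\sqrt{Kn\ln K})$ with respect to each fixed arm, also against an adaptive adversary.

*Lower bound.* On stochastic rewards, one learner with $VT$ pulls can simulate the team. So the minimax regret is $\Omega(\sqrt{KVT})$. Let $\lambda=\min\{V,c^2VT/(B^2\ln T)\}$. If $\lambda\ge1$, Theorem 1(i) with $T_0=T$ also gives $\Omega(\sqrt{\lambda KVT})$. Together these give $\widetilde\Omega(\sqrt{\lambda^*KVT})$.

*Upper bound.* Let $\lambda=\max\{1,c'L^8VT/B^2\}$ for a large absolute constant $c'$.

If $\lambda\le V$, run Algorithm 1. Since $K\le T\le VT/\lambda$, Theorem 2 gives $\mathbb E[B_T]=O(L^4\sqrt{VT/\lambda})$, which is at most $B$ for large $c'$. It also gives $\overline R_T=\widetilde O(\sqrt{\lambda KVT})$.

If $\lambda>V$, let each agent run Exp3 alone, treating the others as part of its adversary. This uses no meetings and has regret $\widetilde O(V\sqrt{KT})$.

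In both cases the regret is $\widetilde O(\sqrt{\lambda^*KVT})$. $\blacksquare$

**Proof of Remark 2.** Given the past, each agent's marginal law is unchanged, and the estimates are now independent over agents. So Lemma 1 and (9) still hold.

In Lemma 2, each round consists of $V$ independent draws, which multiplies the exponent from (F3) by $V$. The extra factor $\sqrt V$ in $\alpha_{v,s}$ cancels this, leaving the same $x$. The only other change is a factor $\sqrt V$ in (16). $\blacksquare$
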